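# Active Risk Estimation from Uncalibrated Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal sampling distribution for active risk estimation is computed from the error probabilities of the classifier under evaluation. Many classifiers only rank instances by these probabilities, and calibrating their scores consumes the labels that active evaluation is meant to save. We determine this cost. The *price* of a procedure is the largest factor by which its mean squared error exceeds the variance of the perfectly calibrated active risk estimator with the same budget. For a pool of $m$ ranked instances and budgets large compared to $\ln m$, the optimal price is $(e+o(1))\ln\ln m$. Attaining it requires both sequential sampling and a biased estimate. If either is ruled out, the optimal price is $(\frac12+o(1))\ln m$, attained by sampling rank $i$ with probability proportional to $1/(2i-1)$. With $r\le\ln\ln m$ batches of labels, the optimal price is of order $r(\ln m)^{1/r}$.

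## 1. Introduction

A classifier can be evaluated with few labels if one knows where it is likely to err. Sawade et al. (2010) derive the sampling distribution that makes the best use of this knowledge, and they compute it from the classifier's predictive distribution. They also report that the method fails for naïve Bayes, and they advise passing uncalibrated scores through a logistic or isotonic regression first.

Calibration, however, needs labeled data from the test distribution. In the scenarios that motivate active evaluation, such data are missing: the training sample is confidential, outdated, or actively selected. Labels spent on calibration therefore come out of the evaluation budget. What is available for free is the assumption behind both calibration methods, that the probability of an error decreases as the score increases.

We ask how closely the calibrated estimator can be matched when only this ranking is known and every label is counted. For a fixed problem and an unbounded budget, a vanishing fraction of the labels suffices for calibration. That limit says little about a given budget, because the required fraction depends on the unknown error probabilities. We therefore seek a guarantee that holds for all error probabilities consistent with the ranking, and we find the best such guarantee, including its leading constant.

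Section 2 defines the price of a procedure. Section 3.1 determines it for unbiased and for single-batch procedures, Section 3.2 for unrestricted procedures, and Section 3.3 for a limited number of batches. Section 4 examines the scope of the results. Related work follows in Section 5 and conclusions in Section 6.

## 2. Problem Setting

A binary classifier is given, and the pool $\mathbf x_1,\dots,\mathbf x_m$ is sorted from the least to the most confident prediction. As in Sawade et al. (2010), each query of instance $i$ returns a fresh label from $p(y|\mathbf x_i)$. It thus reveals a zero-one loss $\ell$ with mean $\eta_i$. An index may also stand for a large cell of instances with similar scores. The risk is $R=\frac1m\sum_i\eta_i$. We call $\eta$ *admissible* if

$$1\ge\eta_1\ge\dots\ge\eta_m\ge0\qquad\text{and}\qquad R\le\tfrac12 .$$

Let

$$c_i=(1-2R)\eta_i+R^2=\eta_i(1-\eta_i)+(\eta_i-R)^2. \tag{1}$$

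For admissible $\eta$, this sequence is nonincreasing. Sawade et al. show that the self-normalized estimator with instrumental distribution $q$ has asymptotic variance $\sigma_q^2/n$, where $\sigma_q^2=m^{-2}\sum_i c_i/q_i$. The minimum is attained at $q_i^*\propto\sqrt{c_i}$ and equals $\sigma_*^2/n$, with

$$\sigma_*=\frac1m\sum_i\sqrt{c_i}.$$

Write $S=\frac1m\sum_i\sqrt{\eta_i}$. Equation 1 implies

$$\max\{R,(1-R)S\}\le\sigma_*\le S+R. \tag{2}$$

The benchmark is meaningful for finite $n$ as well. Ordinary importance sampling with $q_i\propto\sqrt{\eta_i}$ has variance at most $S^2/n\le(1-R)^{-2}\sigma_*^2/n$.

A *procedure* knows $m$ and $n$, makes at most $n$ queries, and returns an estimate $\hat R$. It may be randomized, and its queries may depend on earlier answers. Its *price* is the least $\rho$ such that

$$\mathbb E\big[(\hat R-R)^2\big]\le\rho\,\frac{\sigma_*^2}{n}\qquad\text{for all admissible }\eta. \tag{3}$$

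We write $\rho_\infty$ for the infimum of the price over all procedures. We write $\rho_{\rm unb}$ for the infimum over procedures that are unbiased for every admissible $\eta$, and $\rho_r$ for the infimum over procedures that query in at most $r$ batches. The size and content of a batch may depend on all earlier batches.

The lower bounds use the *steps* $\eta^{h,k}_i=h\cdot\mathbf 1[i\le k]$ with $0<h\le\frac12$. For a step, $R=hk/m$ and $S=R/\sqrt h$. Equation 2 gives

$$\sigma_*^2\le(1+\sqrt h)^2\frac{R^2}{h},\qquad \sigma_*^2\sim\frac{hk^2}{m^2}\quad(h\to0). \tag{4}$$

Passive evaluation has variance $R(1-R)/n$. Taking $k=1$ and $h\to0$ shows that its price is at least $m$.

## 3. Risk Estimation from a Ranking

### 3.1. Harmonic Sampling Distribution

Define

$$H=\sum_{i=1}^m\frac1{2i-1}=\frac12\ln m+O(1),\qquad q^\circ_i=\frac1{(2i-1)H}.$$

**Lemma 1** (Harmonic Inequalities). *(a) Every admissible $\eta$ satisfies $\sigma^2_{q^\circ}\le H\sigma_*^2$.*

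*(b) Every distribution $q$ satisfies $\max_k k^{-2}\sum_{i\le k}1/q_i\ge H$, with equality only for $q=q^\circ$.*

*Proof.* Since $c$ is nonincreasing,

$$m^2\sigma_*^2=\sum_{i,j}\sqrt{c_ic_j}\ge\sum_{i,j}c_{\max(i,j)}=\sum_i(2i-1)c_i=\frac{m^2\sigma_{q^\circ}^2}{H}.$$

For (b), let the maximum be $\rho<\infty$. All partial sums of $\rho(2i-1)-1/q_i$ are nonnegative. The Cauchy–Schwarz inequality, followed by summation by parts against the decreasing sequence $(2i-1)^{-2}$, gives

$$H^2\le\sum_i\frac1{(2i-1)^2q_i}\le\rho H .$$

The first inequality is strict unless $q=q^\circ$. □

For a step with $h\to0$, the ratio $\sigma_q^2/\sigma_*^2$ is asymptotically at least $k^{-2}\sum_{i\le k}1/q_i$. Hence $q^\circ$ is the unique instrumental distribution that minimizes the worst case of this ratio, and the minimum is $H$. The next theorem shows that neither a different estimator nor adaptive sampling improves on this value by itself.

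**Theorem 1** (Unbiased and Single-Batch Procedures). *For all $m$ and $n$,*

$$H\le\rho_{\rm unb}\le H\Big(1+\frac{2H}n\Big),$$

*and an unbiased single-batch procedure achieves the upper bound. If $m\to\infty$ and $n/\ln m\to\infty$, then also $\rho_1=(\frac12+o(1))\ln m$.*

The appendix contains this proof and all others that are not given in the text.

### 3.2. Sequential Sampling

The harmonic distribution spreads its labels over about $\ln m$ scales of the ranking. A better procedure first searches for the scale beyond which errors are too rare to matter, and then ignores all later instances.

Let $M=\lfloor\log_2m\rfloor+1$. For $j=1,\dots,M$, *block* $j$ consists of the instances $i\le m$ with $2^{j-1}\le i<2^j$. Its first instance is called *probe* $j$. Define

$$a_j=\eta_{2^{j-1}},\qquad p_j=\frac{2^{j-1}}m,\qquad T=\sum_{j=1}^Mp_j\sqrt{a_j},$$

with $p_0=0$ and $a_j=0$ for $j>M$. For $j\ge2$, the $2^{j-2}$ instances in $(2^{j-2},2^{j-1}]$ have $\eta_i\ge a_j$. Therefore

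$$T\le2S\le4\sigma_*. \tag{5}$$

Let $R(J)$ be the contribution of blocks $1,\dots,J$ to $R$. The next two lemmas bound the cost of ignoring the other blocks and the cost of estimating $R(J)$.

**Lemma 2** (Truncation Bias). *If all instances beyond block $J$ have $\eta_i\le a$, then $(R-R(J))^2\le(a+3a^2)\sigma_*^2$.*

*Proof.* We have $\eta_i\le(1+3\eta_i)c_i$. For $\eta_i\le\frac12$ this follows from $c_i\ge\eta_i(1-\eta_i)$, and for $\eta_i>\frac12$ from $c_i\ge\frac14$. Each omitted instance thus has $\eta_i\le\sqrt{a+3a^2}\sqrt{c_i}$. Summing over these instances proves the claim. □

**Lemma 3** (Estimation of the Retained Blocks). *Fix $0\le J\le J'\le M$. Suppose that probe $j$ is queried $t_j\ge0$ times for each $j\le J$; we call these the pilot queries. One further batch of $N$ queries yields an unbiased estimate of $R(J')$ with variance at most*

$$\frac{2T}N\Big((1+J'-J)\,T+\sum_{j\le J}\frac{p_j}{\sqrt{t_j+1}}\Big).$$

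The *search* queries probes only. It returns the highest probe $\hat J$ at which it has seen an error, or $\hat J=0$ if it has seen none. Such a search cannot overshoot by much. If it queries probes $j_1,j_2,\dots$, at most $n$ times in all, then

$$\mathbb E[p_{\hat J}^2]\le\sum_t\mathbb E[p_{j_t}^2\ell_t]=\sum_t\mathbb E[p_{j_t}^2a_{j_t}]\le nT^2. \tag{6}$$

It remains to make $a_{\hat J+1}$ small. Step 2 of Algorithm 1 does so by a form of probabilistic bisection (Horstein, 1963).

---

**Algorithm 1** Sequential Risk Estimation from a Ranking

**input** Ranked pool, budget $n$.

1. Set $L=\ln M$, $N=\lfloor n/\sqrt L\rfloor$ and $n_0=n-2N$. Define $\gamma$ by $1-e^{-\gamma}=e(L+\sqrt L)/n_0$. Let $\psi$ be the uniform density on $[0,M)$.
2. Repeat $n_0$ times:
   - Find $x$ with $\int_x^M\psi=1/e$, and query probe $\lfloor x\rfloor+1$.
   - On an error, set $\psi$ to zero on $[0,x)$. Otherwise, multiply $\psi$ by $e^{-\gamma}$ on $[x,M)$.
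   - Normalize $\psi$.
3. Let $\hat J$ be the highest probe that produced an error, or $0$ if none did.
4. **return** the estimate of Lemma 3 with $J=J'=\hat J$ and $t_j=\lfloor N2^{-(\hat J-j+1)}\rfloor$.

---

**Lemma 4** (Sequential Search). *In Algorithm 1, for every $u\ge\gamma$,*

$$\mathbb P(a_{\hat J+1}\ge u)\le\exp\big(-\sqrt L\,(u/\gamma-1)\big).$$

The search is tuned to the single level $\gamma$, but the bound improves at every higher level. This matters because overlooking a region is more costly when its error rate is high.

**Theorem 2** (Optimal Price). *If $m\to\infty$ and $n/\ln\ln m\to\infty$, then*

$$\rho_\infty=(e+o(1))\ln\ln m,$$

*and Algorithm 1 attains this price.*

The constant has an information-theoretic explanation. To estimate the risk of a step $\eta^{h,k}$, a procedure must identify the scale of $k$, which takes about $\ln\ln m$ nats. For small $h$, one label conveys at most about $h/e$ nats. When $nh$ is below $e\ln\ln m$ by a constant factor, the relative error therefore cannot stay much below one. The calibrated benchmark has squared relative error about $1/(nh)$.

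### 3.3. Sampling in Batches

Labels are often ordered in a few rounds. The search can be carried out in batches as follows.

**Lemma 5** (Batched Search). *Consider any $K$ probes, with error probabilities $a'_1\ge\dots\ge a'_K$, and set $a'_{K+1}=0$. There is a search with $b$ batches of $t$ queries such that the highest of these probes with an observed error, $\hat k\in\{0,\dots,K\}$, satisfies*

$$\mathbb E[a'_{\hat k+1}]\le 2eK^{1/b}/t .$$

**Theorem 3** (Price with $r$ Batches). *There are absolute constants $c,C>0$ such that, for all sufficiently large $m$, all $n\ge\ln m$ and all $1\le r\le\ln\ln m$,*

$$c\,r(\ln m)^{1/r}\le\rho_r\le C\,r(\ln m)^{1/r}.$$

In particular, every scheme that calibrates on one batch and evaluates on a second has a price of order at least $\sqrt{\ln m}$. This holds for any calibration method and any way of combining the labels.

## 4. Scope of the Results

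**Logistic calibration.** The lower bounds of Theorems 2 and 3 can persist even when a logistic calibration is known to be exact. Let instance $i$ have score $\tau^i$, and let $\eta_i=1/(1+\exp(\alpha_0+\alpha_1\tau^i))$. With $\alpha_0=\ln\frac{1-h}h$ and $\alpha_1=\tau^{-k-1/2}$, this vector tends to $\eta^{h,k}$ as $\tau\to\infty$. For given $m$ and $n$, each lower bound uses finitely many steps, at which $\sigma_*$ is positive and continuous. Moreover, the mean squared error of an estimate clipped to $[0,1]$ changes by at most $(n+2)\|\eta-\eta'\|_\infty$ between $\eta$ and $\eta'$. Both bounds therefore hold for this two-parameter family when $\tau$ is large.

**Size of the price.** Table 1 evaluates the formulas; no experiments are reported. The lower-order terms in Theorem 2 are not negligible at these pool sizes, so the advantage proved for Algorithm 1 is asymptotic. The bound for harmonic sampling holds for every $m$ and $n$.

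*Table 1. Values of $H$ and of the leading term of the optimal price.*

| $m$ | $10^3$ | $10^6$ | $10^9$ |
|---|---|---|---|
| $H$ | 4.44 | 7.89 | 11.34 |
| $e\ln\ln m$ | 5.25 | 7.14 | 8.24 |

## 5. Related Work

Several methods learn the sampling distribution during evaluation. Marchant and Rubinstein (2021) establish asymptotic optimality of an adaptive importance sampler for a fixed problem. Poms et al. (2021) alternate calibration with importance sampling. Carpentier et al. (2015) bound the additive excess error of adaptive stratified sampling over the optimal allocation. Recent methods stratify by surrogate or uncalibrated scores (Liu et al., 2026; Marsigli & Lopez de Haro, 2026). To our knowledge, this literature does not determine the best multiplicative guarantee that holds uniformly at a given budget. Theorem 1 limits that guarantee for all unbiased methods, including active testing (Kossen et al., 2021).

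The integration of monotone functions from exact values is studied by Novak (1992) in the minimax sense and by Gaillard et al. (2023) with function-dependent bounds. The search cost in Theorem 2 is governed by label noise, which those settings lack. Sampling inversely to rank, in order to serve all monotone objectives with logarithmic overhead, is a known idea (Cohen, 2015). Theorem 1 adds the sharp constant and the lower bounds for adaptive and for biased procedures. Doubly logarithmic costs for finding an unknown scale also occur in group testing (Falahatgar et al., 2016).

The search builds on Horstein (1963) and Burnashev and Zigangirov (1974). Karp and Kleinberg (2007) study search among monotone coins, and Gretta and Price (2023) show that a channel capacity gives the sharp constant for locating a prescribed level. Lemma 4 controls all levels above $\gamma$ at once and returns a probe with an observed error, as Equation 6 requires. The factor $1/e$ is that of the capacity of the Poisson channel (Kabanov, 1978). Our lower bounds use the strong converse technique of Arimoto (1973) and the van Trees inequality (Gill & Levit, 1995).

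## 6. Conclusion

We have determined what active risk estimation loses when calibrated probabilities are replaced by a ranking. The worst-case factor in mean squared error is asymptotically $e\ln\ln m$. It rises to $\frac12\ln m$ if the estimate must be unbiased or the labels must be ordered at once, and a harmonic sampling distribution is then optimal. For an intermediate number of batches we have found the order of the factor, but its leading constant remains open.

## Appendix

In the lower bounds we may assume that exactly $n$ queries are made.

### Proof of Theorem 1

**Upper bound.** Divide $[0,1)$ into consecutive intervals of lengths $q_1^\circ,\dots,q_m^\circ$. For $t=1,\dots,n$, draw $U_t$ independently and uniformly from $[\frac{t-1}n,\frac tn)$, and query the instance $i_t$ whose interval contains $U_t$. With $w_i=(2i-1)H/m$, the estimate $\hat R=\frac1n\sum_tw_{i_t}\ell_t$ is unbiased. Writing $\varphi_i=w_i\eta_i$, we have

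$$\operatorname{Var}[\hat R]=\frac1n\sum_iq_i^\circ w_i^2\eta_i(1-\eta_i)+\frac1{n^2}\sum_t\operatorname{Var}[\varphi_{i_t}].$$

The first term is at most $H\sigma_*^2/n$ by Equation 1 and Lemma 1(a).

For the second term, $i\eta_i\le mR$ gives $0\le\varphi_i\le2HR$. Furthermore,

$$\sum_{i<m}|\varphi_{i+1}-\varphi_i|\le\frac Hm\sum_{i<m}\big(2\eta_{i+1}+(2i-1)(\eta_i-\eta_{i+1})\big)\le4HR.$$

The ranges of the variables $\varphi_{i_t}$ thus have lengths of at most $2HR$ each and at most $4HR$ in total. A variance is at most a quarter of the squared range. Hence $\sum_t\operatorname{Var}[\varphi_{i_t}]\le2H^2R^2\le2H^2\sigma_*^2$, which proves the upper bound.

**Lower bound for unbiased procedures.** Consider an unbiased procedure of finite price $\rho$. Let $F(\omega,z)$ be its output for random seed $\omega$ and loss sequence $z\in\{0,1\}^n$. Under $\eta\equiv\frac12$ every sequence has probability $2^{-n}$, so each $F(\cdot,z)$ is square integrable. Equation 3 at $\eta\equiv0$ gives $F(\omega,0)=0$ almost surely.

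Let $i_t(\omega)$ be the $t$-th query when all earlier losses are zero. Let $F_t(\omega)$ be the output when only the $t$-th loss equals one. Define

$$q_i=\frac1n\,\mathbb E\sum_t\mathbf 1[i_t=i],\qquad A_i=\mathbb E\sum_t\mathbf 1[i_t=i]F_t,\qquad B_i=\mathbb E\sum_t\mathbf 1[i_t=i]F_t^2 .$$

Under $\eta^{h,k}$, the sequence with a single error at time $t$ has probability $h\mathbf 1[i_t\le k]+O(h^2)$, uniformly in $\omega$. Every sequence with several errors has probability at most $h^2$. Therefore, as $h\to0$,

$$\mathbb E[\hat R]=h\sum_{i\le k}A_i+O(h^2),\qquad \operatorname{Var}[\hat R]=h\sum_{i\le k}B_i+O(h^2).$$

Unbiasedness for every $k$ forces $A_i=1/m$. By the Cauchy–Schwarz inequality, $B_i\ge1/(m^2nq_i)$. Equations 3 and 4 now give $\rho\ge k^{-2}\sum_{i\le k}1/q_i$ for every $k$. Lemma 1(b) yields $\rho\ge H$.

**Lower bound for a single batch.** Fix $\varepsilon\in(0,\frac14)$ and an integer $s\ge1$. Let

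$$k_j=\lfloor(1+\varepsilon)^j\rfloor,\qquad d_j=k_j-k_{j-1},\qquad G=\Big\lfloor\frac{\ln m}{\ln(1+\varepsilon)}\Big\rfloor.$$

Let $Q_j$ be the expected fraction of queries in the cell $(k_{j-1},k_j]$. For a single batch, it does not depend on $\eta$.

Split $[\varepsilon(1-\varepsilon),\varepsilon]$ into equal intervals $I_0,\dots,I_{s-1}$, in increasing order. Draw $\theta_l\in I_l$ independently from translates of a squared-cosine density that vanishes at the endpoints. Its Fisher information $\iota$ is finite and depends only on $\varepsilon$ and $s$.

For an integer $J$ with $\sqrt G+s\le J\le G$, let $\eta$ equal $\varepsilon$ up to $k_{J-s}$, equal $\theta_l$ on cell $J-l$, and vanish beyond $k_J$. This vector is admissible, and Equation 2 gives $\sigma_*^2\le\varepsilon(1+\sqrt\varepsilon)^2k_J^2/m^2$.

Let $Z_l$ be the derivative with respect to $\theta_l$ of the joint log-density of parameters and losses. Given the seed, the $Z_l$ are independent and centered. With $v=\varepsilon(1-\varepsilon)^2$, we have $\mathbb E[Z_l^2]\le\iota+nQ_{J-l}/v$. Integration by parts gives $\mathbb E[(\hat R-R)Z_l]=d_{J-l}/m$. Bessel's inequality and Equation 3 therefore imply

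$$\rho\ge\frac{(1-\varepsilon)^2}{(1+\sqrt\varepsilon)^2}\sum_{l=0}^{s-1}\frac{(d_{J-l}/k_J)^2}{Q_{J-l}+v\iota/n}. \tag{7}$$

Uniformly in $J$, the ratio $d_{J-l}/k_J$ tends to $\varepsilon(1+\varepsilon)^{-l-1}$.

Now average Equation 7 over the $(1-o(1))G$ values of $J$. For each $l$, the average of $Q_{J-l}$ is at most $(1+o(1))/G$. Also, $v\iota/n=o(1/G)$. By convexity, the average of the reciprocal denominator is at least $(1-o(1))G\ge(1-o(1))\ln m/\varepsilon$. Since $\sum_{l\ge0}\varepsilon^2(1+\varepsilon)^{-2l-2}=\varepsilon/(2+\varepsilon)$ and $s$ is arbitrary,

$$\liminf\frac{\rho_1}{\ln m}\ge\frac{(1-\varepsilon)^2}{(1+\sqrt\varepsilon)^2(2+\varepsilon)}.$$

Letting $\varepsilon\to0$ completes the proof. □

### Proof of Lemma 3

If $J'=0$, return zero. Otherwise, let $X_j$ be the number of errors among the pilot queries of probe $j$, and set

$$\hat a_j=\frac{X_j+1}{t_j+1},\qquad Z=\sum_{j\le J}p_j\sqrt{\hat a_j},\qquad Y=\sum_{j\le J}\frac{p_ja_j}{\sqrt{\hat a_j}}.$$

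Choose a distribution $Q$ on blocks $1,\dots,J'$ such that

$$Q_j\ge\frac{p_j\sqrt{\hat a_j}}{2Z}\quad(j\le J),\qquad Q_j\ge\frac1{2(J'-J)}\quad(J<j\le J').$$

This is possible because the lower bounds sum to at most one. Let $q$ select a block according to $Q$ and then an instance uniformly within it. Return the average of $\ell/(mq_i)$ over $N$ independent draws $i\sim q$.

Given the pilot, this estimate is unbiased for $R(J')$. Block $j$ has at most $mp_j$ instances, each with $\eta_i\le a_j$. The second moment of one term is therefore at most

$$\sum_{j\le J'}\frac{p_j^2a_j}{Q_j}\le2ZY+2(J'-J)T^2.$$

The binomial distribution satisfies $\mathbb E[\hat a_j]\le a_j+1/(t_j+1)$. For $a_j>0$, it also satisfies

$$\mathbb E[1/\hat a_j]=\frac{1-(1-a_j)^{t_j+1}}{a_j}\le\frac1{a_j}.$$

Minkowski's inequality gives $\|Z\|_2\le T+\sum_{j\le J}p_j/\sqrt{t_j+1}$ and $\|Y\|_2\le T$. The claim follows from $\mathbb E[ZY]\le\|Z\|_2\|Y\|_2$. □

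### Proof of Lemma 4

The normalizing constant is $1/e$ after an error, and $z=1-(1-e^{-\gamma})/e$ otherwise. Note that $z\ge e^{-\gamma}$ and $Mz^{n_0}\le e^{-\sqrt L}$.

Let $x_+$ be the position of the most recent error, or zero if there has been none. At all times, $\psi$ vanishes to the left of $x_+$ and is positive and nonincreasing on $[x_+,M)$.

Fix $k$ with $a_k>\gamma$, and set $s=a_k/\gamma-1$. Let $A_t$ be the event that none of the first $t$ queries produced an error at a probe $j\ge k$. Let $\Psi_t$ be the left limit of $\psi$ at $k$ after $t$ queries. On $A_t$ we have $x_+\le k-1$, and hence

$$0<\Psi_t\le\int_{k-1}^k\psi\le1. \tag{8}$$

Define $V_t=\Psi_t^{-s}$ on $A_t$ and $V_t=0$ elsewhere. We claim that the conditional expectation of $V_{t+1}$ is at most $z^sV_t$.

If the next position satisfies $x\ge k$, an error makes $V_{t+1}=0$, and a correct prediction divides $\Psi_t$ by $z$. The claim holds in this case.

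If $x<k$, the queried probe has error probability $a\ge a_k$. An error either multiplies $\Psi_t$ by $e$ or makes $V_{t+1}=0$. A correct prediction multiplies $\Psi_t$ by $e^{-\gamma}/z$. The expected factor on $V_t$ is thus at most

$$ae^{-s}+(1-a)(ze^\gamma)^s\le(ze^\gamma)^s\big(1-a(1-e^{-s})\big)\le z^s\exp\Big(s\gamma-\frac{a_ks}{1+s}\Big)=z^s,$$

where we used $1-e^{-s}\ge s/(1+s)$. This proves the claim.

Since $V_0=M^s$, Equation 8 gives

$$\mathbb P(\hat J<k)\le\mathbb E[V_{n_0}]\le(Mz^{n_0})^s\le e^{-s\sqrt L}.$$

The lemma is trivial if $u=\gamma$ or $u>a_1$. Otherwise, take the largest $k$ with $a_k\ge u$. Then $a_{\hat J+1}\ge u$ holds exactly when $\hat J<k$, and $s\ge u/\gamma-1$. □

### Proof of Theorem 2

**Upper bound.** We have $L=\ln\ln m+O(1)$ and $L/n\to0$. Algorithm 1 is therefore eventually well defined, with $\gamma\to0$ and $n\gamma=(e+o(1))L$. Its pilot uses at most $N$ queries, so it respects the budget.

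Given the search, the estimate is unbiased for $R(\hat J)$. Its mean squared error is thus the sum of $\mathbb E[(R-R(\hat J))^2]$ and the expected conditional variance.

By Lemma 4, $a_{\hat J+1}$ is stochastically dominated by $\gamma(1+E/\sqrt L)$, where $E$ is a standard exponential variable. Lemma 2 gives

$$\mathbb E\big[(R-R(\hat J))^2\big]\le\big(\gamma(1+L^{-1/2})+O(\gamma^2)\big)\sigma_*^2=(e+o(1))L\,\frac{\sigma_*^2}n.$$

The pilot sizes satisfy

$$\sum_{j\le\hat J}\frac{p_j}{\sqrt{t_j+1}}\le\frac{p_{\hat J}}{\sqrt N}\sum_{d\ge0}2^{-d}2^{(d+1)/2}\le\frac{5p_{\hat J}}{\sqrt N}.$$

By Lemma 3 and Equations 5 and 6, the expected conditional variance is at most

$$\frac{2T^2}N\Big(1+5\sqrt{n/N}\Big)=O(L^{3/4})\,\frac{\sigma_*^2}n.$$

The price is therefore at most $(e+o(1))L$.

**Reduction to identifying a scale.** Fix an integer $\beta\ge2$, and let $K=\lfloor\log_\beta m\rfloor$. For $l=1,\dots,K$, let $P_l$ be the law of the seed and the losses under the step $\eta^{h,\beta^l}$. Its risk is $R_l=h\beta^l/m$. The events

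$$E_l=\{\beta^{-1/2}<\hat R/R_l\le\beta^{1/2}\}$$

are disjoint. Outside $E_l$, we have $|\hat R-R_l|\ge(1-\beta^{-1/2})R_l$. By Equation 4, the price of the procedure satisfies

$$\rho\ge nh\,\frac{(1-\beta^{-1/2})^2}{(1+\sqrt h)^2}\,\big(1-P_l(E_l)\big)\qquad\text{for every }l. \tag{9}$$

**Lower bound.** Fix $\varepsilon\in(0,1)$. Set $s=\varepsilon/e$ and $h=(1-\varepsilon)e\ln K/n$, so that $h\to0$. Let $P_0$ be the law under which every query is an error independently with probability $h/e$. Choose $l$ with $P_0(E_l)\le1/K$, and let $\Lambda=dP_l/dP_0$.

The ratio $\Lambda$ has one factor per query. Given the past, the $(1+s)$-th moment of a factor under $P_0$ is $(1-h/e)^{-s}$ if the query lies beyond the step. If it lies on the step, the moment is

$$he^s+(1-h)^{1+s}(1-h/e)^{-s}\le(1-h/e)^{-s}(1+hs^2+sh^2).$$

Here we used $e^s\le1+s+s^2$ and $(1-h)^s\le1-sh$. Since $-\ln(1-h/e)\le h/e+h^2$, both moments are at most $\exp(sh(1/e+s+2h))$. Iterated conditioning gives

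$$\mathbb E_0[\Lambda^{1+s}]\le\exp\big(snh(1/e+s+2h)\big)=K^{s(1-\varepsilon^2+o(1))}.$$

By Hölder's inequality,

$$P_l(E_l)\le\mathbb E_0[\Lambda^{1+s}]^{\frac1{1+s}}\,K^{-\frac s{1+s}}\le K^{-(\varepsilon^2-o(1))\frac s{1+s}}\to0.$$

This bound is uniform over procedures. Since $\ln K\sim\ln\ln m$, Equation 9 gives

$$\liminf\frac{\rho_\infty}{\ln\ln m}\ge e(1-\varepsilon)(1-\beta^{-1/2})^2.$$

Letting $\varepsilon\to0$ and $\beta\to\infty$ completes the proof. □

### Proof of Lemma 5

Set $\gamma=eK^{1/b}/t$. The claim is trivial unless $\gamma\le\frac12$. Start with the uniform density $\psi$ on $[0,K)$.

In each batch, divide the support of $\psi$ into consecutive cells $[x_l,x_{l+1})$ of mass $1/t$, for $l=0,\dots,t-1$. Query probe $\lfloor x_l\rfloor+1$ for each $l$. Let $l_0$ be the largest index with an error, or zero if there is none. Set $\psi$ to zero on the cells $l<l_0$, multiply it by $(1-\gamma)^{l-l_0}$ on the cells $l\ge l_0$, and normalize. The normalizing constant is at most $1/(t\gamma)$, and $\psi$ remains nonincreasing on its support.

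Fix $k$ with $a'_k>0$, and let $\Psi$ be the left limit of $\psi$ at $k$. Equation 8 holds as long as no probe $j\ge k$ has produced an error.

Consider a batch that begins in this situation, and let $l^*$ be the largest index with $x_{l^*}<k$. Let $G$ count the consecutive correct predictions at indices $l^*,l^*-1,\dots$. These queries have error probabilities of at least $a'_k$. Given the past, therefore, $\mathbb P(G\ge g)\le e^{-a'_kg}$ for all $g\ge0$. For all other batches, set $G=0$.

If the batch also produces no error at a probe $j\ge k$, then $0\le l^*-l_0\le G$. In this case, $\Psi$ is multiplied by at least

$$t\gamma(1-\gamma)^G\ge K^{1/b}e^{1-2\gamma G}.$$

Initially $\Psi=1/K$. On the event $\hat k<k$, the final value is at most one, so the sum of the $b$ variables $G$ is at least $b/(2\gamma)$. This sum is stochastically dominated by $\Gamma/a'_k$, where $\Gamma$ is a sum of $b$ independent standard exponential variables. Hence

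$$\mathbb P(\hat k<k)\le\mathbb P(2\gamma\Gamma/b\ge a'_k).$$

As in Lemma 4, it follows that $a'_{\hat k+1}$ is stochastically dominated by $2\gamma\Gamma/b$, which has mean $2\gamma$. □

### Proof of Theorem 3

**Upper bound.** Theorem 1 covers $r=1$. For $r\ge2$, let $W=\lceil M^{1/r}\rceil$. Apply Lemma 5 to the probes $1,W+1,2W+1,\dots$, with $b=r-1$ and $t=\lfloor n/(3b)\rfloor$. There are $K\le2M^{1-1/r}$ such probes.

Let $\hat J$ be the block index of the highest probe at which the search sees an error, or zero if there is none. Set

$$J=\max\{0,\hat J-\lceil\log_2M\rceil\},\qquad J'=\min\{M,\hat J+W-1\}.$$

All instances beyond block $J'$ have $\eta_i\le a'_{\hat k+1}$. By Lemmas 2 and 5,

$$\mathbb E\big[(R-R(J'))^2\big]\le\frac{8eK^{1/b}}t\,\sigma_*^2=O(rM^{1/r})\,\frac{\sigma_*^2}n.$$

Add $t_j=\lfloor n/(3M)\rfloor$ pilot queries of every probe to the first batch. The search does not use their answers. In batch $r$, apply Lemma 3 with $N=\lfloor n/3\rfloor$. We have

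$$\sum_{j\le J}\frac{p_j}{\sqrt{t_j+1}}\le\frac{2p_{\hat J}}M\sqrt{\frac{3M}n}\le\frac{4p_{\hat J}}{\sqrt n}.$$

By Equations 5 and 6, the expected conditional variance is $O(W+\ln M)\sigma_*^2/n$. Since $\ln M\le rM^{1/r}$ and $M=O(\ln m)$, the upper bound follows.

**Lower bound.** Use Equation 9 with $\beta=4$ and $K=\lfloor\log_4m\rfloor$. The quantity $\kappa=(K/2)^{1/r}$ is within an absolute constant factor of $(\ln m)^{1/r}$. If $\kappa<8$, then $r\kappa<8\ln\ln m$, and Theorem 2 gives the claim.

Suppose that $\kappa\ge8$. Then $r\kappa\le\kappa^r\le n$. Set $g=\lceil8n/(r\kappa)\rceil$ and $h=1/g$, so that $h\le\frac18$ and

$$r\kappa/16\le nh\le r\kappa/8.$$

Define a reference law $P_0$ batch by batch. For a batch of $t\ge1$ queries, sort the queries by rank and draw $u$ uniformly from $\{1,\dots,\lceil t/g\rceil\}$. Each of the first $\min(ug,t)$ queries is an error independently with probability $h$, and the others are not errors.

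Under $P_l$, some initial segment of the sorted batch has error probability $h$, and the rest has error probability zero. One value of $u$ covers this segment and exceeds it by at most $g$ queries. The likelihood ratio of the batch is therefore at most

$$\lceil t/g\rceil(1-h)^{-g}\le4(1+th).$$

The batch sizes sum to at most $n$ on every run. By the inequality of arithmetic and geometric means,

$$\frac{dP_l}{dP_0}\le\big(4(1+nh/r)\big)^r\le(4+\kappa/2)^r\le\kappa^r=K/2.$$

Choose $l$ with $P_0(E_l)\le1/K$. Then $P_l(E_l)\le\frac12$, and Equation 9 gives $\rho_r\ge nh/32\ge r\kappa/512$. □
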